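# The Number of Propensity Score Indices Needed to Estimate an Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Summary.** Multi-index propensity score models make inverse probability weighting feasible with many covariates, on the assumption that treatment depends on only a few linear combinations of them. We ask how many combinations are needed when this assumption is dropped and the bias must vanish on a given class of outcome regressions. We suppose that the covariates have a positive density on a bounded convex set, that the regressions are bounded, and that the propensity score is bounded away from 0 and 1. For every class, the answer is the largest structural dimension of a single function in its linear span. With that many indices, every propensity score admits one index space, determined without outcomes, that removes the bias for the whole class. With fewer, there is a nearly constant propensity score for which every index space fails. We also describe the classes that need few indices. For densities bounded above and below, we prove an approximate version for convex symmetric classes, using twice as many indices. Finally, we construct a weighted estimator that is root-$n$ consistent for every such propensity score when the outcome is bounded and its regression lies in a sufficiently smooth prescribed class.

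**Key words:** Average treatment effects; Deconfounding score; Dimension reduction; Fixed point; Model misspecification; Propensity score.

## 1. Introduction

Estimating an average treatment effect from observational data requires adjustment for confounders, and nonparametric adjustment is practical only in low dimension. Liu, Ma, and Wang (2018) assume that the propensity score depends on the $p$ covariates $X$ through $d$ linear combinations $\beta^{\rm T}X$. They estimate $\beta$ and an unspecified link without using the outcomes, and then weight by the inverse of the fitted probabilities. In one of their simulations they take $d=1$ although no dimension reduction holds, and the method still compares well with its competitors. This prompts the following question. If the propensity score is arbitrary, for which classes of outcomes can $d$ indices, chosen without outcome data, remove all confounding?

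Existing guarantees mostly require the index to be sufficient for something. It may determine the propensity score (Rosenbaum and Rubin, 1983) or the outcome regressions (Hansen, 2008; Luo et al., 2017), and the two reductions can be combined (Cheng et al., 2020; Ghosh et al., 2021). An arbitrary propensity score needs $p$ indices. An index sufficient for every member of an outcome class also needs $p$, even when the class is linear.

Sufficiency is not necessary, however. Rubin and Thomas (1992) exploit ellipsoidal symmetry of the covariates. D'Amour and Franks (2021) and Clivio et al. (2026) study deconfounding scores, which are the reductions that preserve the treatment effect for a given outcome. Their explicit linear constructions use Gaussian covariates and index models for both treatment and outcome. Balancing weights (Imai and Ratkovic, 2014; Wong and Chan, 2018) protect a whole outcome class. Under misspecification, though, they need not estimate the inverse probability of treatment given an index, so they do not supply a variable on which one may also stratify, match, or regress.

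We determine the required number of indices for every class of bounded outcome regressions, under overlap and for continuous covariates with bounded convex support. For a linear class the result can be stated as follows. If each member depends on at most $d$ linear combinations, which may differ from member to member, then for every propensity score one set of $d$ combinations works for all members at once. If some member depends on more than $d$, there is a propensity score under which no set works, even for an analyst who knows that member.

The existence proof extends the subspace fixed-point theorem of Hirsch et al. (1990) and Husseini et al. (1990); see also Bich and Cornet (2004). Their theorem already yields existence for linear outcome models, and we claim nothing new for that case. The general formula requires a fixed-point theorem for arbitrary linear spaces of matrices of bounded rank, together with a least favorable propensity score. The closest counting result known to us concerns prediction: Bateni et al. (2026) show that $\min(p,K-1)$ linear scores are necessary and sufficient, in the worst case, for omniprediction with $K$ classes.

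Section 2 sets out the problem and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs of lemmas and theorems are in the Appendix.

## 2. Weighting on an Index That Need Not Be Sufficient

### 2.1. *Notation and Setup*

We observe $n$ independent copies of $(X,T,Y)$, where $T$ is binary and $Y=TY^*(1)+(1-T)Y^*(0)$. The target is $\tau=E\{Y^*(1)-Y^*(0)\}$. Write $\pi(x)={\rm pr}(T=1\mid X=x)$, $\mu_t(x)=E\{Y^*(t)\mid X=x\}$, and $\mu=(\mu_0,\mu_1)$. Regression pairs $\mu$ are bounded and measurable. We assume throughout:

(C1) $X$ has a Lebesgue density $f$ that is positive on a bounded open convex set $\Omega\subset\mathbb R^p$ and zero elsewhere.

(C2) $\{Y^*(0),Y^*(1)\}\perp T\mid X$, and $\epsilon\le\pi\le1-\epsilon$ for a given $\epsilon\in(0,1/2)$.

For $1\le d\le p$, let $\mathbb G_d$ be the compact manifold of $d$-dimensional subspaces of $\mathbb R^p$. Let $\mathbb G_d(S_0)$ consist of those that contain a subspace $S_0$. Write $P_S$ for orthogonal projection onto $S$, and put $\pi_S={\rm pr}(T=1\mid P_SX)$. Inverse probability weighting with a nonparametric link on $S$ targets

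$$
\tau_S=E\left\{\frac{TY}{\pi_S}-\frac{(1-T)Y}{1-\pi_S}\right\}
=E\{E(Y\mid T=1,P_SX)-E(Y\mid T=0,P_SX)\}.
$$

The second expression is also the target of matching or regression on $P_SX$. As in D'Amour and Franks (2021), the bias is

$$
B_S(\mu)=\tau_S-\tau=E\left[(\pi-\pi_S)\left\{\frac{\mu_1}{\pi_S}+\frac{\mu_0}{1-\pi_S}\right\}\right].\tag{2.1}
$$

We call $S$ *deconfounding* for a class $\mathcal M$ if $B_S(\mu)=0$ for all $\mu\in\mathcal M$. This property depends only on $\mathcal M$ and the law of $(X,T)$.

For a function $\mu$ on $\Omega$, let $\partial_v\mu$ be its distributional derivative in direction $v$, and define

$$
\mathcal S(\mu)=\{v:\partial_v\mu=0\}^\perp .
$$

Then $\mu$ is almost everywhere a function of $P_Sx$ exactly when $\mathcal S(\mu)\subset S$; see Appendix A.1. Thus $\mathcal S(\mu)$ is the central mean subspace (Cook and Li, 2002) of the pair of potential outcomes, and its dimension is the structural dimension of $\mu$. For a nonempty class $\mathcal M$, put

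$$
d^*(\mathcal M)=\max\{\dim\mathcal S(\mu):\mu\in{\rm span}\,\mathcal M\}.\tag{2.2}
$$

### 2.2. *Estimation of the Weights for a Given Index*

Since $\pi_S$ need not be smooth, we estimate its inverse by kernel balancing within the index, following Wong and Chan (2018), Kallus (2020), and Hirshberg and Wager (2021). Fix an integer $m>d/2$. Equip the Sobolev space $H^m(\mathbb R^d)$ with its rotation-invariant Fourier norm, and let $K(u-u')$ be its reproducing kernel.

Let $\beta$ be an orthonormal basis of $S$, and put $e_{ti}=1(T_i=t)w_i-1$. For each $t\in\{0,1\}$, the weights $\widehat w_i(S)$ of the subjects in arm $t$ minimize

$$
nI_{t,S}^2(w)+\frac1n\sum_{i:T_i=t}w_i^2,\qquad
I_{t,S}^2(w)=\frac1{n^2}\sum_{i,j}e_{ti}e_{tj}K(\beta^{\rm T}X_i-\beta^{\rm T}X_j),\tag{2.3}
$$

subject to $1\le w_i\le2/\epsilon$. The objective is strictly convex and does not depend on the choice of basis. Hence the weights are unique and continuous in $S$. Define

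$$
\widehat\tau_S=\frac1n\sum_{i=1}^n(2T_i-1)\widehat w_i(S)Y_i .
$$

This has the form of estimator (2.9) of Liu et al. (2018), with $1/\widehat w_i(S)$ as the fitted probability of the treatment received.

### 2.3. *Choice of the Index and Estimation of the Treatment Effect*

With $e_{ti}$ evaluated at the fitted weights, put

$$
\widehat B_S(\mu)=\frac1n\sum_{i=1}^n\{e_{1i}\mu_1(X_i)-e_{0i}\mu_0(X_i)\},\qquad
\widehat\Delta(S)=\sup_{\mu\in{\rm span}\,\mathcal M,\ \|\mu\|_{C^m(\Omega)}\le1}|\widehat B_S(\mu)|.
$$

**Algorithm 1.** Weighting on an estimated deconfounding space

*Input:* The data, a class $\mathcal M$, and a $d_0$-dimensional space $\widehat S_0$ computed from $\{(X_i,T_i)\}$. One may take $\widehat S_0=\{0\}$ or the estimate of Liu et al. (2018).

1. Choose $d$ with $\min\{p,d_0+d^*(\mathcal M)\}\le d\le p$.
2. For $S\in\mathbb G_d(\widehat S_0)$, obtain the weights from (2.3).
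3. Let $\widehat S$ be a measurable minimizer of the continuous function $\widehat\Delta$ on $\mathbb G_d(\widehat S_0)$.
4. Return $\widehat\tau=\widehat\tau_{\widehat S}$.

**Remark 1.** Outcomes enter only in Step 4. If ${\rm span}\,\mathcal M$ is finite dimensional, all norms on it are equivalent. One may then replace $\widehat\Delta$ by the Euclidean norm of the imbalances of a basis.

## 3. Theoretical Properties

We begin with two lemmas that involve no probability. Let $V$ and $W$ be real vector spaces, and let $D_\mu:\mathbb R^p\to W$ be a linear map that depends linearly on $\mu\in V$. Say that $S$ *carries* $\mu$ if $D_\mu v=0$ for all $v\perp S$. In our main application $D_\mu v=\partial_v\mu$, so that $S$ carries $\mu$ exactly when $\mathcal S(\mu)\subset S$.

**Lemma 1.** *Suppose that $V$ is finite dimensional and that each $\mu\in V$ is carried by some member of $\mathbb G_d(S_0)$. Then for every continuous $g:\mathbb G_d(S_0)\to V$ there is an $S$ that carries $g(S)$.*

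The classical subspace fixed-point theorem is the case $V=\mathbb R^{p\times d}$, $D_\mu v=\mu^{\rm T}v$, and $S_0=\{0\}$.

**Lemma 2.** *Let $V$ have any dimension, and suppose that each $\mu\in V$ is carried by some member of $\mathbb G_d(S_0)$. Let $N$ be a seminorm on $V$. Let $L_S$, $S\in\mathbb G_d(S_0)$, be linear functionals on $V$ such that each $L_S(\mu)$ is continuous in $S$. If*

$$
|L_S(\mu)|\le N(\mu)\quad\text{whenever $S$ carries $\mu$},
$$

*then there is one $S$ for which $|L_S(\mu)|\le N(\mu)$ for all $\mu\in V$.*

Thus a bias bound that holds when the outcome's own index is used also holds, with the same constant, for one index and all outcomes. The next lemma gives the obstruction.

**Lemma 3.** *For every bounded pair $\mu$ and every $\eta\in(0,1/2)$, there is a propensity score with $|\pi-1/2|<\eta$ such that $B_S(\mu)>0$ for every subspace $S$ that does not contain $\mathcal S(\mu)$.*

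**Theorem 1.** *Assume (C1), and let $\mathcal M$ be any nonempty class of bounded regression pairs.*

*(a) If $d\ge d^*(\mathcal M)$, every propensity score satisfying (C2) admits an $S\in\mathbb G_d$ that is deconfounding for $\mathcal M$. If $d\ge\min\{p,\dim S_0+d^*(\mathcal M)\}$, this space can be chosen to contain $S_0$.*

*(b) If $d<d^*(\mathcal M)$, there are a propensity score satisfying (C2), finitely many $\mu^{(j)}\in\mathcal M$, and $c>0$ such that*

$$
\max_j\left|\int B_S(\mu^{(j)})\,d\nu(S)\right|\ge c
$$

*for every probability measure $\nu$ on $\mathbb G_d$. In particular, no $S\in\mathbb G_d$ is deconfounding for $\mathcal M$. The propensity score can be taken uniformly as close to $1/2$ as desired.*

**Remark 2.** Lemma 3 also settles two neighboring problems. A space fixed before $\pi$ is known must contain $\sum_{\mu\in\mathcal M}\mathcal S(\mu)$. A space allowed to depend on both $\pi$ and the true $\mu$ needs dimension $\max_{\mu\in\mathcal M}\dim\mathcal S(\mu)$ in the worst case. For a linear class, the latter number equals $d^*(\mathcal M)$, so choosing the index without outcomes costs no additional dimension.

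We next describe the classes for which $d^*$ is small. Say that $\mathcal M$ has *varying-coefficient form $(k,r)$* if, in some orthonormal coordinates $x=(z,u)$ with $z\in\mathbb R^k$, there are fixed $\mathbb R^2$-valued functions $\phi_1,\dots,\phi_r$ such that every member can be written as

$$
\mu(z,u)=g(z)+\sum_{j=1}^r\phi_j(z)\,a_j^{\rm T}u.\tag{3.1}
$$

The function $g$ and the vectors $a_j$ may depend on the member.

**Theorem 2.** *Assume (C1).*

*(a) A class of form $(k,r)$ has $d^*(\mathcal M)\le k+r$. Conversely, every class has a form $(k,r)$ with $r\le k=d^*(\mathcal M)$.*

*(b) We have $d^*(\mathcal M)\le1$ if and only if either all members are functions of one common index, or there is a fixed $\phi\in\mathbb R^2$ such that every member is $c+\phi\,a^{\rm T}x$ for some $c\in\mathbb R^2$ and $a\in\mathbb R^p$.*

Structural dimension is sensitive to small perturbations, so an approximate version is desirable. Let $s_1^2(\mu)\ge\dots\ge s_p^2(\mu)$ be the eigenvalues of $E(\nabla\mu_0\nabla\mu_0^{\rm T}+\nabla\mu_1\nabla\mu_1^{\rm T})$.

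**Theorem 3.** *Assume (C1), (C2), and $\sup_\Omega f/\inf_\Omega f\le\kappa<\infty$. Let $\mathcal C=-\mathcal C$ be a convex class of Lipschitz pairs such that $\sum_{j>d}s_j^2(\mu)\le\delta^2$ for each $\mu\in\mathcal C$. Then some $S$ of dimension $\min(2d,p)$ satisfies*

$$
\sup_{\mu\in\mathcal C}|B_S(\mu)|\le(d+1)^{5/2}(\kappa/\epsilon)^{1/2}\,{\rm diam}(\Omega)\,\delta .
$$

The bound does not involve the dimension of $\mathcal C$ or the size of the leading eigenvalues.

For the estimator we need two further conditions.

(C3) The potential outcomes are bounded, and $\sigma_t^2(x)={\rm var}\{Y^*(t)\mid X=x\}$ is bounded away from zero.

(C4) Each member of $\mathcal M$ has bounded continuous derivatives up to order $m>d/2$ on $\Omega$.

**Lemma 4.** *Under (C1)–(C3), the fitted weights satisfy*

$$
\sup_{S\in\mathbb G_d}(I_{0,S}+I_{1,S})=o_p(n^{-1/2}),\qquad
\sup_{S\in\mathbb G_d}|\widehat\tau_S-\tau_S|=o_p(1).
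$$

*Moreover, $v_n(S)=n^{-1}\sum_i\widehat w_i^2(S)\sigma_{T_i}^2(X_i)$ converges in probability, uniformly in $S$, to*

$$
v(S)=E\{\pi\sigma_1^2/\pi_S^2+(1-\pi)\sigma_0^2/(1-\pi_S)^2\}.
$$

**Theorem 4.** *Assume (C1)–(C4). Let $\widehat\tau$ be given by Algorithm 1, and put $\tau_n=n^{-1}\sum_i\{\mu_1(X_i)-\mu_0(X_i)\}$.*

*(a) We have $\widehat\Delta(\widehat S)=o_p(n^{-1/2})$. If the true $\mu$ belongs to ${\rm span}\,\mathcal M$, then $\widehat\tau-\tau=O_p(n^{-1/2})$ and*

$$
\{n/v_n(\widehat S)\}^{1/2}(\widehat\tau-\tau_n)\to N(0,1)
$$

*in distribution. If also $\widehat S$ converges in probability to a nonrandom $S^*$, then*

$$
\sqrt n(\widehat\tau-\tau)\to N\big(0,\ v(S^*)+{\rm var}\{\mu_1(X)-\mu_0(X)\}\big).
$$

*(b) If $\pi$ is a function of $P_{S_0}x$ and $\widehat S_0\to S_0$ in probability, then $\widehat\tau\to\tau$ in probability, whether or not $\mu\in{\rm span}\,\mathcal M$.*

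**Remark 3.** Appending $d^*(\mathcal M)$ directions to a consistently estimated propensity index therefore makes the weighted estimator doubly robust without augmentation. The root-$n$ rate itself can also be obtained by balancing $\mathcal M$ directly. Theorem 4 obtains it from a nonparametric propensity score in $d$ variables, with no structure or smoothness imposed on $\pi$. Conversely, suppose that $\dim\mathcal S(\mu)>d$. Under the propensity score of Lemma 3, Lemma 4 shows that $\widehat\tau_S$ is inconsistent for every data-dependent choice of $S\in\mathbb G_d$, including choices that use the outcomes.

## 4. Examples

Table 1 evaluates (2.2). Here $p\ge2$, $x=(z,u)$ with $z\in\mathbb R^k$ and $k<p$, the $g_t$ are arbitrary bounded functions, and the $b_j$ are fixed, bounded, and linearly independent. In every row the members jointly depend on all $p$ directions.

**Table 1.** *Indices necessary and sufficient under an arbitrary propensity score*

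| Model for $\mu_t(x)$ | $d^*(\mathcal M)$ |
|---|---|
| $c_t+a^{\rm T}x$ | $1$ |
| $c_t+a_t^{\rm T}x$ | $2$ |
| $g_t(z)+a^{\rm T}u$ | $k+1$ |
| $g_t(z)+\sum_{j=1}^rb_j(z)a_j^{\rm T}u$, $r\ge1$ | $\min(p,k+r)$ |
| Additive in the coordinates of $x$ | $p$ |
| Single index with unknown direction and link | $p$ |
| $\det(a,x',x'')$, with $x=(x',x'')\in\mathbb R^3\times\mathbb R^3$ | $4$ |

In rows three and four, the maximum is attained by $g_1-g_0=|z|^2$ with slope vectors of maximal rank. In rows five and six, the span contains $|x|^2$. Thus no reduction chosen without outcomes can be guaranteed to protect all single-index outcomes, although each has structural dimension one.

The last row shows that Theorem 1 cannot be obtained by first reducing to (3.1). Write $J_av=a\times v$. The derivative of $\det(a,x',x'')$ along $(v',v'')$ is a linear function that can be identified with $(J_av',J_av'')$. Each nonzero member therefore has structural dimension four.

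Now suppose that this class has form $(k,r)$. Let $U$ be the space of the $u$ coordinates, and let $\Phi$ be the span of all derivatives along $U$, so that $\dim\Phi\le r$. The operator $\sum_{j=1}^3(J_{e_j}\oplus J_{e_j})\otimes J_{e_j}$ maps $U\otimes\mathbb R^3$ into $\Phi\otimes\mathbb R^3$. It is invertible, because each block acts on $3\times3$ matrices as $M\mapsto{\rm tr}(M)I-M^{\rm T}$. Hence $k+r\ge6$, although four indices suffice.

## 5. Conclusion and Discussions

A multi-index propensity score can remove confounding even when the multi-index model is false. Under (C1) and (C2), formula (2.2) identifies exactly the outcome classes for which this can be guaranteed. The index is selected by balance, and we make no such claim for an index selected by likelihood.

Several limitations remain. Discrete covariates are excluded, because $\pi_S$ can then be discontinuous in $S$. Deconfounding spaces need not be unique, which is why the limit law about $\tau$, unlike that about $\tau_n$, assumes that $\widehat S$ converges. Theorem 4(b) gives consistency only. Step 3 of Algorithm 1 is nonconvex, and we provide neither an efficient algorithm nor a numerical study. We also do not know whether the dimension $2d$ or the factor $(d+1)^{5/2}$ in Theorem 3 can be reduced.

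## References

Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., and Taherijam, S. (2026). Omniprediction with the minimum number of linear scores. arXiv:2611.30625.

Bebendorf, M. (2003). A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen* **22**, 751–756.

Bich, P. and Cornet, B. (2004). Fixed-point-like theorems on subspaces. *Fixed Point Theory and Applications* **2004**, 159–171.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**, 295–317.

Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N., and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* **76**, 767–777.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C., and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

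Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics* **30**, 455–474.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society* **37**, 10–16.

Ghosh, T., Ma, Y., and de Luna, X. (2021). Sufficient dimension reduction for feasible and robust estimation of average causal effect. *Statistica Sinica* **31**, 821–842.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* **280**, 47–51.

Guillemin, V. and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* **95**, 481–488.

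Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics* **79**, 109–326.

Hirsch, M. D., Magill, M., and Mas-Colell, A. (1990). A geometric approach to a class of equilibrium existence theorems. *Journal of Mathematical Economics* **19**, 95–106.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* **49**, 3206–3227.

Husseini, S. Y., Lasry, J.-M., and Magill, M. (1990). Existence of equilibrium with incomplete markets. *Journal of Mathematical Economics* **19**, 39–67.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. *Journal of the Royal Statistical Society, Series B* **76**, 243–263.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* **21**(62), 1–54.

Kollár, J. (2007). *Lectures on Resolution of Singularities*. Princeton University Press.

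Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J., Ma, Y., and Wang, L. (2018). An alternative robust estimator of average treatment effect in causal inference. *Biometrics* **74**, 910–923.

Luo, W., Zhu, Y., and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. *Biometrika* **104**, 51–65.

Payne, L. E. and Weinberger, H. F. (1960). An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis* **5**, 286–292.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70**, 41–55.

Rubin, D. B. and Thomas, N. (1992). Affinely invariant matching methods with ellipsoidal distributions. *Annals of Statistics* **20**, 1079–1093.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

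van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. *Biometrics* **64**, 702–706.

Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* **105**, 199–213.

## Appendix

### A.1. *Two Preliminary Facts*

First, a locally integrable function on $\Omega$ is almost everywhere a function of $P_Sx$ if and only if its distributional derivatives along $S^\perp$ vanish. Necessity follows from Fubini's theorem. For sufficiency, mollify on a convex subset with closure in $\Omega$. The mollified function is constant on each section parallel to $S^\perp$, since these sections are connected. Pass to the $L^1$ limit, and then exhaust $\Omega$.

Second, $S\mapsto\pi_S(X)$ is continuous in $L^1$ on $\mathbb G_d$. If $S_j\to S$, write $S_j=R_jS$ with orthogonal matrices $R_j\to I$. Let $a_j,b_j,a,b$ be the marginals on $S$ of $(\pi f)\circ R_j$, $f\circ R_j$, $\pi f$, and $f$, respectively. Rotations act continuously on $L^1(\mathbb R^p)$, so $a_j\to a$ and $b_j\to b$ in $L^1$.

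Put $q_j=a_j/b_j$ and $q=a/b$, with $0/0=1/2$. Then $\pi_{S_j}(R_jx)=q_j(P_Sx)$ and

$$
\int|q_j-q|\,b\le\|a_j-a\|_1+\|b_j-b\|_1\to0 .
$$

A change of variables gives

$$
E|\pi_{S_j}-\pi_S|\le\|f\circ R_j-f\|_1+\int|q_j-q|\,b+\|(\pi_Sf)\circ R_j-\pi_Sf\|_1\to0 .
$$

Since $\epsilon\le\pi_S\le1-\epsilon$, it follows that $B_S(\mu)$ and $v(S)$ are continuous in $S$.

### A.2. *Proof of Lemma 1*

Identify $V$ with $\mathbb R^\ell$. If $\ell\le1$, one space carries all of $V$, so assume $\ell\ge2$. The vectors $D_\mu v$ span a finite-dimensional space. In a basis of that space, $D_\mu v=M(\mu)^{\rm T}v$ for a matrix $M(\mu)$ that is linear in $\mu$. Thus $S$ carries $\mu$ exactly when ${\rm col}\,M(\mu)\subset S$.

Let $r\le d$ be the maximum of $\dim\{S_0+{\rm col}\,M(\mu)\}$, attained at some $\mu^\circ\ne0$. Enlarge $S_0$ to $S_1$ by adjoining $d-r$ vectors that are independent modulo $S_0+{\rm col}\,M(\mu^\circ)$. Then $S_1+{\rm col}\,M(\mu)$ has dimension at most $d$ for all $\mu$, with equality at $\mu^\circ$.

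Choose $d-\dim S_1$ columns of $M$ that complete a basis of $S_1$ to a basis of this space at $\mu^\circ$. The exterior product of these $d$ vectors has coordinates that are homogeneous polynomials in $\mu$ of a common degree. It defines a rational map $\sigma_0$ from $\mathbb P^{\ell-1}$ to the Plücker projective space. At real points of the nonempty Zariski open set $\mathcal U$ where the product is nonzero,

$$
\sigma_0([\mu])=S_1+{\rm col}\,M(\mu)\in\mathbb G_d(S_0).
$$

This map need not extend continuously to points where the rank drops. We use elimination of indeterminacy (Hironaka, 1964; Kollár, 2007, Corollary 3.18), which states the following. For a rational map $\sigma_0$ from a smooth variety over a field of characteristic zero to a projective space, there is a projective birational morphism $\rho$ from another smooth variety such that $\sigma=\sigma_0\circ\rho$ extends to a morphism.

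Apply this over $\mathbb R$, and shrink $\mathcal U$ so that $\rho$ is an isomorphism over it. The real points of the new variety form a compact smooth manifold $Z$ of dimension $\ell-1$, without boundary. The points over $\mathcal U$ are dense in $Z$. Indeed, a nonzero regular function on a smooth irreducible variety has a nonzero Taylor series at each real point of its domain, so it cannot vanish on an open subset of $Z$.

Regard $\rho(z)$ as a line in $\mathbb R^\ell$. By density and continuity, every $z\in Z$ satisfies

$$
\sigma(z)\in\mathbb G_d(S_0),\qquad \sigma(z)\text{ carries every }\mu\in\rho(z).\tag{A.1}
$$

Consider the vector bundle over $Z$ with fiber $\mathbb R^\ell/\rho(z)$, whose rank equals $\dim Z$. Fix a real $\mu^*$ with $[\mu^*]\in\mathcal U$. The section $z\mapsto\mu^*\bmod\rho(z)$ has exactly one zero. This zero is transversal: $\rho$ is a local diffeomorphism there, and in coordinates with $\mu^*=(1,0)$ and $\rho(z)={\rm span}(1,y)$, the section is $-y$.

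The intersection number modulo two is invariant under homotopy (Guillemin and Pollack, 1974, Chapter 2), and any two sections are homotopic. Hence every smooth section has a zero. By uniform approximation and compactness, so does every continuous section.

Apply this to $z\mapsto g\{\sigma(z)\}\bmod\rho(z)$. At a zero, $g\{\sigma(z)\}\in\rho(z)$, and (A.1) shows that $S=\sigma(z)$ carries $g(S)$. □

### A.3. *Proof of Lemma 2*

The sets $\{S:|L_S(\mu)|\le N(\mu)\}$, $\mu\in V$, are closed in a compact space. By the finite intersection property, it suffices to treat finite-dimensional $V$.

Choose an inner product on $V$ and identify functionals with vectors. The compact convex set

$$
\mathcal K=\{L:|\langle L,\mu\rangle|\le N(\mu)\text{ for all }\mu\}
$$

has support function $N$. Let $k(S)$ be the point of $\mathcal K$ nearest to $L_S$, and put $g(S)=L_S-k(S)$. The map $g$ is continuous. The nearest-point property gives $\langle k(S),g(S)\rangle=N\{g(S)\}$, so

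$$
L_S\{g(S)\}=N\{g(S)\}+|g(S)|^2 .
$$

By Lemma 1, some $S$ carries $g(S)$. For this $S$ the left side is at most $N\{g(S)\}$. Hence $g(S)=0$, that is, $L_S\in\mathcal K$. □

### A.4. *Proof of Lemma 3*

Confounding has a definite sign when treatment and outcome move together (VanderWeele, 2008). We arrange this simultaneously for every $S$, without losing any direction of $\mu$.

Rescale so that $|\mu_t|\le1$. Call $c\in C^\infty[0,1]$ admissible if $c'>3$, $c(1/2-\eta)<-1$, and $c(1/2+\eta)>1$. Define

$$
\psi_c(x,q)=(1-q)\mu_1(x)+q\mu_0(x)-c(q).
$$

Since $\partial\psi_c/\partial q<-1$, this function has a unique root $q=\pi_c(x)$, and the root lies within $\eta$ of $1/2$. By the mean value theorem, $\{\pi_c(x)-q\}\psi_c(x,q)\ge\{\pi_c(x)-q\}^2$.

Take $\pi=\pi_c$. Because $\pi-\pi_S$ is orthogonal to bounded functions of $\pi_S$, (2.1) gives

$$
B_S(\mu)=E\left\{\frac{(\pi-\pi_S)\,\psi_c(X,\pi_S)}{\pi_S(1-\pi_S)}\right\}\ge4E\{(\pi-\pi_S)^2\}.
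$$

The right side is positive unless $\mathcal S(\pi_c)\subset S$. It remains to find $c$ with $\mathcal S(\mu)\subset\mathcal S(\pi_c)$.

Choose an admissible $c$ that maximizes $\dim\mathcal S(\pi_c)$, and put $R=\mathcal S(\pi_c)$. Take a countable dense set of levels $q\in(0,1)$ that are not atoms of $\pi_c(X)$. The indicators $1(\pi_c>q)$ determine $\pi_c$, so the spaces $\mathcal S\{1(\pi_c>q)\}$ span $R$. Finitely many levels $q_1,\dots,q_J$ already suffice.

For small $\zeta\ne0$, the function $\tilde c(q)=c(q)+\zeta\prod_j(q-q_j)$ is admissible. The set $\{\pi_c>q\}=\{\psi_c(\cdot,q)>0\}$ depends on $c$ only through $c(q)$. Therefore $\{\pi_{\tilde c}>q_j\}=\{\pi_c>q_j\}$ for each $j$, and $\mathcal S(\pi_{\tilde c})\supset R$. By maximality, $\mathcal S(\pi_{\tilde c})=R$.

If $\pi_c(x)=\pi_{\tilde c}(x)=q$, then $c(q)=\tilde c(q)$, so $q$ is one of the $q_j$. This event has probability zero. Consequently, the equations

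$$
(1-\pi_c)\mu_1+\pi_c\mu_0=c(\pi_c),\qquad(1-\pi_{\tilde c})\mu_1+\pi_{\tilde c}\mu_0=\tilde c(\pi_{\tilde c})
$$

determine $\mu$ from $(\pi_c,\pi_{\tilde c})$ almost everywhere. Both scores are functions of $P_Rx$, so $\mathcal S(\mu)\subset R$. □

### A.5. *Proof of Theorem 1*

For (a), take $V={\rm span}\,\mathcal M$ and $D_\mu v=\partial_v\mu$, with $S_0=\{0\}$ for the first assertion. Each $\mu\in V$ is carried by some member of $\mathbb G_d(S_0)$. If $S$ carries $\mu$, conditioning on $P_SX$ in (2.1) gives $B_S(\mu)=0$. Apply Lemma 2 with $L_S=B_S$ and $N=0$, using the continuity proved in A.1.

For (b), take a finite combination $\mu=\sum_j\lambda_j\mu^{(j)}$ of members of $\mathcal M$ with $\dim\mathcal S(\mu)>d$. Apply Lemma 3 with any $\eta\le1/2-\epsilon$. The continuous function $S\mapsto B_S(\mu)$ is positive on the compact set $\mathbb G_d$, so it has a minimum $c'>0$. The assertion holds with $c=c'/\sum_j|\lambda_j|$. □

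### A.6. *Proof of Theorem 2*

(a) Form (3.1) is preserved by linear combinations, and each such function depends only on $z$ and the $r$ variables $a_j^{\rm T}u$. Hence $d^*\le k+r$.

For the converse we use the maximal-rank argument of Flanders (1962). Let $\mu^\circ\in V={\rm span}\,\mathcal M$ attain $k=d^*(\mathcal M)$. Use coordinates $z$ on $\mathcal S(\mu^\circ)$ and $u$ on its orthogonal complement $U$. The distributions $\partial_{z_1}\mu^\circ,\dots,\partial_{z_k}\mu^\circ$ are linearly independent.

We claim that they span $\partial_v\mu$ for all $v\in U$ and $\mu\in V$. Otherwise, for small $t\ne0$, the derivatives of $\mu^\circ+t\mu$ along $z_1,\dots,z_k$ and $v$ would be independent, the last being $t\partial_v\mu$. This contradicts maximality.

Thus $\Phi={\rm span}\{\partial_v\mu:v\in U,\ \mu\in V\}$ has dimension $r\le k$, and its members have zero derivative along $U$. In particular, $\partial_v\mu$ agrees locally with the difference quotient $\{\mu(\cdot+tv)-\mu\}/t$. It is therefore a locally bounded function, and by A.1 a function of $z$.

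Choose a basis $\phi_1,\dots,\phi_r$ of $\Phi$, and write $\partial_v\mu=\sum_j(a_j^{\rm T}v)\phi_j$ for $v\in U$. Then $\mu-\sum_j\phi_j(z)a_j^{\rm T}u$ has zero derivative along $U$, which proves (3.1).

(b) Sufficiency is immediate. Suppose that $d^*\le1$ and that there is no common index. Then two of the rank-one maps $v\mapsto\partial_v\mu$ have different kernels. Two such maps must have the same range, since otherwise their sum has rank two. Any other nonzero map differs in kernel from at least one of these two, so all the ranges lie in the span of one distribution $\phi$.

The derivatives of $\phi$ vanish along both kernels, which are distinct hyperplanes. Hence $\phi$ is constant, and integration gives the stated form. □

### A.7. *Proof of Theorem 3*

If $2d\ge p$, take $S=\mathbb R^p$. If $\delta=0$, use Theorem 1, since every element of ${\rm span}\,\mathcal C$ is a multiple of an element of $\mathcal C$. Assume that neither case holds. By the finite intersection property, we may take $\mathcal C$ to be the symmetric convex hull of finitely many pairs.

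Regard $D_\mu:v\mapsto\partial_v\mu$ as an operator into $L^2(f;\mathbb R^2)$. Its singular values are the $s_j(\mu)$. We adapt the maximal-volume idea of Goreinov and Tyrtyshnikov (2001). Let $(\mu^\circ,r)$ maximize $\prod_{j\le r}\{s_j(\mu)/\delta\}$ over $\mu\in\mathcal C$ and $0\le r\le d$. Put $\Pi=\prod_{j\le r}s_j(\mu^\circ)$, which is at least $\delta^r$. Maximality and the bound $s_{d+1}\le\delta$ give

$$
\prod_{j\le r}s_j(\mu)\le\Pi,\qquad\prod_{j\le r+1}s_j(\mu)\le\delta\Pi\qquad(\mu\in\mathcal C).\tag{A.2}
$$

Let $v_j$ and $\phi_j$, $j\le r$, be leading right and left singular vectors of $D_{\mu^\circ}$, with spans $S_0$ and $\Phi$. Fix $\mu\in\mathcal C$ and unit vectors $v_{r+1}\perp S_0$ and $\phi_{r+1}\perp\Phi$. For $0\le t\le1$, define

$$
F(t)=\det\big(\langle\phi_i,D_{(1-t)\mu^\circ+t\mu}\,v_j\rangle\big)_{i,j\le r+1}.
$$

By (A.2), $|F|\le\delta\Pi$. At $t=0$ the matrix is ${\rm diag}\{s_1(\mu^\circ),\dots,s_r(\mu^\circ),\gamma\}$ for some $\gamma$, and so $|\gamma|\le\delta$.

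Its leading $r\times r$ minor is maximal at $t=0$, again by (A.2). Differentiation shows that $\theta=\sum_{j\le r}\langle\phi_j,D_\mu v_j\rangle/s_j(\mu^\circ)$ is at most $r$. Replacing $\mu$ by $-\mu$ gives $|\theta|\le r$. Also,

$$
F'(0)=\Pi\{\langle\phi_{r+1},D_\mu v_{r+1}\rangle+\gamma(\theta-r-1)\}.
$$

Markov's inequality for polynomials of degree $r+1$ on $[0,1]$ gives $|F'(0)|\le2(r+1)^2\delta\Pi$. Hence

$$
|\langle\phi_{r+1},D_\mu v_{r+1}\rangle|\le\{2(r+1)^2+2r+1\}\delta\le3(d+1)^2\delta .
$$

This bounds the operator norm of $R_\mu=(I-P_\Phi)D_\mu(I-P_{S_0})$. Its singular values are also at most those of $D_\mu$. Its Hilbert–Schmidt norm therefore satisfies

$$
\|R_\mu\|_{\rm HS}^2\le9d(d+1)^4\delta^2+\delta^2\le9(d+1)^5\delta^2 .
$$

Now define "carries" with respect to the linear family $P_\Phi D_\mu$. These maps have rank at most $r\le d$, so each $\mu\in{\rm span}\,\mathcal C$ is carried by some $S\in\mathbb G_{2d}(S_0)$. For any such $S$, $D_\mu$ agrees with $R_\mu$ on $S^\perp$.

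For the uniform law on a convex set of diameter at most $L$, the Poincaré inequality gives ${\rm var}(h)\le(L/3)^2E|\nabla h|^2$ (Payne and Weinberger, 1960; Bebendorf, 2003). Apply it on the sections of $\Omega$ parallel to $S^\perp$, at the cost of a factor $\kappa$ for the density. If $S$ carries $\mu\in\mathcal C$, we obtain

$$
E|\mu-E(\mu\mid P_SX)|^2\le\kappa\,{\rm diam}(\Omega)^2(d+1)^5\delta^2 .
$$

Since $E\{(\pi-\pi_S)^2\mid P_SX\}\le\pi_S(1-\pi_S)$, we also have

$$
E[(\pi-\pi_S)^2\{\pi_S^{-2}+(1-\pi_S)^{-2}\}]\le1/\epsilon .
$$

Subtracting $E(\mu\mid P_SX)$ from $\mu$ leaves (2.1) unchanged. The Cauchy–Schwarz inequality therefore gives the claimed bound whenever $S$ carries $\mu\in\mathcal C$. Apply Lemma 2, with $N$ equal to that bound times the Minkowski functional of $\mathcal C$. □

### A.8. *Proof of Lemma 4*

We use duality, as Hirshberg and Wager (2021) do for a fixed function class, and make the argument uniform in $S$. Fix an arm $t$. Put $A=1(T=t)$, $q_S={\rm pr}(A=1\mid P_SX)$, and $b=2/\epsilon$. Write $\mathbb P_n$ and $\mathbb P$ for empirical and population integration. Let $\mathcal H_S$ be the space of functions $h(\beta^{\rm T}x)$ with the norm of $h\in H^m(\mathbb R^d)$.

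*Duality.* Let $[y]$ be the point of $[1,b]$ nearest to $y$, and define

$$
\Psi(y)=\max_{1\le w\le b}(2wy-w^2),\qquad \ell_h=2h-A\Psi(h),\qquad\Lambda(h)=\mathbb P_n\ell_h-\|h\|^2/n .
$$

For $h\in\mathcal H_S$ we have $|\mathbb P_n(e_th)|\le I_{t,S}\|h\|$, and hence $nI_{t,S}^2\ge-2\mathbb P_n(e_th)-\|h\|^2/n$. The objective in (2.3) is therefore at least $\Lambda(h)$.

Its optimality conditions give $\widehat w_i=[\widehat h_S(X_i)]$ in arm $t$, where

$$
\widehat h_S(x)=-\sum_je_{tj}K(\beta^{\rm T}x-\beta^{\rm T}X_j),\qquad\|\widehat h_S\|^2/n=nI_{t,S}^2 .
$$

At this pair the objective equals $\Lambda(\widehat h_S)$. Thus $\widehat h_S$ maximizes $\Lambda$ on $\mathcal H_S$, and $\Lambda(\widehat h_S)\ge0$.

For $h\in\mathcal H_S$,

$$
\mathbb P\ell_h\le b^2-2\epsilon\,\mathbb P|h|,\qquad
\mathbb P\ell_h\le\mathbb P(1/q_S)-\epsilon\,\mathbb P([h]-1/q_S)^2.\tag{A.3}
$$

The first bound follows by taking $w=b$ in $\Psi$ when $h\ge0$, and $w=1$ otherwise. The second follows from strong concavity, which gives $\Psi(y)\ge2wy-w^2+([y]-w)^2$, applied with $w=1/q_S$.

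*Uniform deviations.* Let $\mathcal G$ be the union of the unit balls of the spaces $\mathcal H_S$. On a bounded set, the unit ball of $H^m(\mathbb R^d)$ has uniform-norm entropy $O(\eta^{-d/m})$ at radius $\eta$ (Birman and Solomjak, 1967). Its members are uniformly bounded and uniformly Hölder continuous, so varying $\beta$ adds only $O\{\log(1/\eta)\}$. Since $d/m<2$, the class $\mathcal G$ is Donsker.

With independent random signs $\xi_i$, put

$$
r_n(a)=E\sup_{g\in\mathcal G,\ \mathbb P|g|\le a}\Big|n^{-1/2}\sum_i\xi_ig(X_i)\Big| .
$$

Then $r_n(\infty)=O(1)$, and $r_n(a_n)\to0$ whenever $a_n\to0$ (van der Vaart and Wellner, 1996, Lemma 2.3.11). The function $\ell_h$ is Lipschitz in $h$ and bounded at $h=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
E\sup_S\ \sup_{\|h\|\le R\sqrt n,\ \mathbb P|h|\le R'}|(\mathbb P_n-\mathbb P)\ell_h|\le CR\,r_n\{R'/(R\sqrt n)\}+Cn^{-1/2}.\tag{A.4}
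$$

By (A.3) and $\Lambda(\widehat h_S)\ge0$,

$$
\|\widehat h_S\|^2/n+2\epsilon\,\mathbb P|\widehat h_S|\le b^2+(\mathbb P_n-\mathbb P)\ell_{\widehat h_S}.\tag{A.5}
$$

Use (A.4) with $R'=\infty$. For large $j$, the probability that $2^j<\|\widehat h_S\|/\sqrt n\le2^{j+1}$ for some $S$ is then at most $C2^j/(4^j-b^2)$. Summing gives $\sup_S\|\widehat h_S\|=O_p(\sqrt n)$. Next, (A.4) and (A.5) give $\sup_S\mathbb P|\widehat h_S|=O_p(1)$. Applying (A.4) once more, with $R$ and $R'$ fixed and large, yields

$$
\sup_S|(\mathbb P_n-\mathbb P)\ell_{\widehat h_S}|=o_p(1).\tag{A.6}
$$

*Conclusion.* Fix $\eta>0$. There is an $R<\infty$ such that every $S$ admits $h_S\in\mathcal H_S$ with $\|h_S\|\le R$ and $\mathbb P|h_S-1/q_S|\le\eta$. This follows from the density of smooth compactly supported functions, the continuity in A.1, and the compactness of $\mathbb G_d$. Since $\mathbb P\ell_{1/q_S}=\mathbb P(1/q_S)$, we have, uniformly in $S$,

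$$
\Lambda(\widehat h_S)\ge\Lambda(h_S)\ge\mathbb P(1/q_S)-C\eta-o_p(1).
$$

Combine this with (A.3) and (A.6), and let $\eta\downarrow0$, to obtain

$$
\sup_S\big\{nI_{t,S}^2+\epsilon\,\mathbb P([\widehat h_S]-1/q_S)^2\big\}=o_p(1).
$$

This proves the first assertion. Bound (A.4), and hence (A.6), also holds with $\ell_h$ replaced by $A[h]Y$ or $A[h]^2\sigma_t^2(X)$, since both are bounded and Lipschitz in $h$. Together with the last display, this proves the other two assertions. □

### A.9. *Proof of Theorem 4*

(a) Suppose that $\mu\in{\rm span}\,\mathcal M$ and $\mathcal S(\mu)\subset S$. Then $\mu_t(x)=h_t(\beta^{\rm T}x)$, where $\|h_t\|_{C^m(\beta^{\rm T}\Omega)}\le C\|\mu\|_{C^m(\Omega)}$.

The convex sets $\beta^{\rm T}\Omega$ have inradii bounded below and diameters bounded above, so they are uniformly Lipschitz domains. Sobolev functions on such domains extend to $\mathbb R^d$ with uniformly bounded extension norm (Stein, 1970, Chapter VI, Theorem 5). Consequently,

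$$
|\widehat B_S(\mu)|\le C\|\mu\|_{C^m(\Omega)}\sup_{S'\in\mathbb G_d}(I_{0,S'}+I_{1,S'}).
$$

For each data set, apply Lemma 2 on $\mathbb G_d(\widehat S_0)$, with $L_S=\widehat B_S$ and with the right side as the seminorm. Lemma 4 then gives $\widehat\Delta(\widehat S)=o_p(n^{-1/2})$.

If the true $\mu$ lies in ${\rm span}\,\mathcal M$, then

$$
\widehat\tau-\tau_n=\widehat B_{\widehat S}(\mu)+\frac1n\sum_{i=1}^n(2T_i-1)\widehat w_i(\widehat S)\{Y_i-\mu_{T_i}(X_i)\},
$$

and the first term is $o_p(n^{-1/2})$. Given all the $(X_i,T_i)$, the weights are fixed and lie in $[1,2/\epsilon]$. The summands are then independent, centered, and bounded, with variances bounded away from zero. The Berry–Esseen theorem gives the first normal limit, conditionally and hence unconditionally. The rate about $\tau$ follows because $v_n(\widehat S)$ is bounded and $\tau_n-\tau=O_p(n^{-1/2})$.

If $\widehat S\to S^*$, then $v_n(\widehat S)\to v(S^*)$ by Lemma 4 and A.1. The variable $\sqrt n(\tau_n-\tau)$ is a function of the conditioning variables and obeys the ordinary central limit theorem. Taking conditional characteristic functions shows that the two normal limits are independent, which gives the stated variance.

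(b) We have $\pi_S=\pi$, and therefore $\tau_S=\tau$, for all $S\in\mathbb G_d(S_0)$. Since $\widehat S\supset\widehat S_0$ and $\widehat S_0\to S_0$, the distance from $\widehat S$ to $\mathbb G_d(S_0)$ tends to zero in probability. Uniform continuity of $S\mapsto\tau_S$ gives $\tau_{\widehat S}\to\tau$, and Lemma 4 gives $\widehat\tau-\tau_{\widehat S}\to0$, both in probability. □
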